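# On Small Hyper-Gradients with a Low-Dimensional Lower Level: Hardness from Dimension Two and Tight Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu and Zhang (2024) showed that stationary points of a smooth hyper-objective can be out of reach when the lower-level function is only strictly convex. Their instance has more lower-level variables than the algorithm has queries. We ask what happens when the number $d_y$ of these variables is fixed and the lower-level condition number $\kappa$ grows, while the hyper-objective stays $1$-smooth. The query complexity stays bounded if $d_y=1$. If $d_y\ge2$, it grows as $\log\kappa$ in general, and as $\log\log\kappa$ when the lower-level Hessian has at most one small eigenvalue. Our main result is the tight bound $\Theta(d_y\,\epsilon^{-2}\log\kappa)$, valid for every $d_y\ge2$ once $\kappa$ and the upper-level dimension are polynomially large. The lower bounds hold for all randomized algorithms with derivatives of all orders.

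## 1 Introduction

A bilevel problem with a strictly convex lower level takes the form
$$\min_{x\in\mathbb R^{d_x}}\varphi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).$$
The usual target is an $\epsilon$-stationary point of the hyper-objective $\varphi$. Under strong convexity, such a point can be found at a cost polynomial in $1/\epsilon$ and the condition number $\kappa$ (Ghadimi and Wang, 2018; Kwon et al., 2023; Chen, Ma and Zhang, 2023).

Part of the dependence on $\kappa$ arises because $\varphi$ may be badly behaved. Chen, Xu and Zhang (2024, Theorem 3.2) exhibited a separate difficulty. In their instance $\varphi(x)=(x+1)^2/2$, and still no zero-respecting first-order method moves within $T$ outer and $K$ inner iterations.

Their lower-level function is a quadratic in $2TK$ variables, so one Newton step minimizes it. Moreover, in a fixed dimension, cutting-plane methods reduce the value of any convex function at a rate independent of $\kappa$. This suggests that the difficulty might be purely high-dimensional.

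> *In which lower-level dimension does the intractability begin, and how fast does the cost diverge?*

It begins in dimension two, and we find three different growth rates.

**Theorem 1.1** (Informal version of Theorems 3.1, 3.3(a), 4.1 and 4.2). *Let $\varphi$ be $1$-smooth, and fix $d_x$, $d_y$ and a small $\epsilon$. As $\kappa\to\infty$, the complexity is $O(1)$ if $d_y=1$ and $\Theta(\log\kappa)$ if $d_y\ge2$. In the latter case it drops to $\Theta(\log\log\kappa)$ when $\nabla^2_{yy}g$ has at most one small eigenvalue.*

The qualitative fact behind the divergence is classical: from dimension two on, a convex function can be nearly minimized in value while its minimizer cannot be located (Appendix A). That fact concerns one convex problem. A bilevel algorithm faces many closely related ones, and warm starts and single-loop methods are designed to share work among them.

> *Can the cost of ill-conditioning be paid once, or must it be paid at every outer step?*

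It must be paid at every step, even when $y^*$ is $1$-Lipschitz.

**Theorem 1.2** (Informal version of Theorems 3.3(b) and 4.1). *For $d_y\ge2$, $\kappa\ge\mathrm{poly}(d_y/\epsilon)$ and $d_x\gtrsim\epsilon^{-2}\log(1/\epsilon)$, the complexity is $\Theta(d_y\,\epsilon^{-2}\log\kappa)$.*

No logarithmic factor is hidden here. The upper bound comes from a deterministic first-order method that restarts its inner solver at every step. In this regime, randomization, higher derivatives and reuse of earlier inner solves therefore save at most a constant factor.

**Table 1.** Query complexity when $\varphi$ is $1$-smooth.

| Lower level | Complexity | Lower bound holds for | Reference |
|---|---|---|---|
| strictly convex, $d_y$ grows with the budget | no finite bound | zero-respecting, first-order | Chen, Xu and Zhang (2024) |
| strictly convex, $d_y=2$ | no finite bound | all algorithms | Theorem 3.1 |
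| strictly convex, $d_y=1$ | $O(d_x\epsilon^{-2}\log(d_x/\epsilon))$ | – | Theorem 4.2 |
| $d_y\ge2$, one small eigenvalue | $\Theta(\log\log\kappa)$, other parameters fixed | all algorithms | Theorems 3.1, 4.2 |
| $d_y\ge2$, large $\kappa$ and $d_x$ | $\Theta(d_y\epsilon^{-2}\log\kappa)$ | all algorithms | Theorems 3.3, 4.1 |

**Notations.** Norms are Euclidean or operator norms. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute unless stated otherwise. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. We also fix a compactly supported $C^\infty$ function $\psi$ with $\psi(z)=z$ on $[-1,1]$ and $|\psi''|\le1$.

## 2 Preliminaries

We keep the regularity of the hard instance of Chen, Xu and Zhang, impose it globally, and normalize the constants.

**Assumption 2.1.**

- (a) For each $x$, the function $g(x,\cdot)$ is strictly convex and has a minimizer with $\|y^*(x)\|\le1$.
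- (b) $f$ is $1$-Lipschitz in $y$ and has $1$-Lipschitz gradients.
- (c) $g$ has $1$-Lipschitz gradients and $1$-Lipschitz Hessians.
- (d) $\varphi$ has $1$-Lipschitz gradients, and $\varphi(0)-\inf\varphi\le1$.

**Definition 2.1.** For given $d_x,d_y$, let $\mathcal P_\infty$ be the class of pairs $(f,g)$ satisfying Assumption 2.1. Its subclass $\mathcal P_\kappa$ requires $g(x,\cdot)$ to be $(1/\kappa)$-strongly convex. For $d_y\ge2$, the subclass $\mathcal P^{\rm gap}_\kappa\subseteq\mathcal P_\kappa$ further requires the second smallest eigenvalue of $\nabla^2_{yy}g$ to be at least $1/4$ everywhere.

**Definition 2.2.** An algorithm with budget $Q$ chooses at most $Q$ queries $(x,y)$ and an output $\hat x$ by measurable, adaptive and possibly randomized rules. It *solves* a class if $\|\nabla\varphi(\hat x)\|\le\epsilon$ with probability at least $2/3$ on every instance.

Our hard instances are $C^\infty$, and in the lower bounds a query returns all derivatives of $f$ and $g$. The upper bounds use values and gradients only, except for Theorem 4.2(b), which also uses Hessians. We count queries and not arithmetic operations.

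## 3 Negative Results for Two or More Lower-Level Variables

Section 3.1 shows that two variables suffice for intractability. Section 3.2 gives a general reduction from single-level problems, and Section 3.3 derives the tight lower bound from it.

### 3.1 Stationary Points May be Intractable in Dimension Two

**Theorem 3.1.** *Let $d_x\ge1$, $d_y\ge2$ and $\epsilon\le1/10$, and let $\kappa$ exceed an absolute constant. Solving $\mathcal P^{\rm gap}_\kappa$ requires $\Omega(\log\log\kappa)$ queries, even if $g$ does not depend on $x$. In particular, no finite budget solves $\mathcal P_\infty$.*

The instance has a nearly flat valley. The position of the minimizer along the valley is visible only from a thin strip around the valley floor, and each query reveals a bounded expected number of digits of the strip's position.

### 3.2 Hiding a Single-Level Problem in the Lower Level

We next hide an arbitrary function in the valley.

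**Definition 3.1.** For an integer $B\ge2$, let $\mathcal F_B$ be the set of $C^\infty$ functions $F:\mathbb R^{d_x}\to[-\frac12,\frac12]$ whose derivatives of orders one to three have norm at most $B$. A call to the *ball oracle* at $x$ returns the restriction of $F$ to the open ball of radius $1/B$ around $x$.

**Theorem 3.2.** *There is a constant $C_1$ with the following property. Let $d_y\ge2$ and $d_x,d_y\le B$. There are a random variable $\xi$ and $C^\infty$ functions $g_{F,\xi}$, for $F\in\mathcal F_B$, such that:*

1. *Each $g_{F,\xi}$ satisfies Assumption 2.1(a) and (c), and is $B^{-C_1}$-strongly convex in $y$. Its minimizer is $y^*(x)=(a_\xi(x),F(x))$, where $a_\xi$ is $(1/B)$-Lipschitz and $\|a_\xi\|\le1/B$.*
2. *The run on $g_{F,\xi}$ of any algorithm with budget $Q\le B$ can be reproduced exactly by a simulator that knows $\xi$ and accesses $F$ only through the ball oracle. For every $F$,*
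$$\mathbb E[\text{number of ball oracle calls}]\le\frac{12\,Q}{(d_y-1)\log_2B}.$$

The theorem makes no reference to stationarity. It multiplies any randomized single-level lower bound over $\mathcal F_B$ that holds against the ball oracle by $\Omega(d_y\log B)$, as long as the product is at most $B$.

We outline the proof. The valley floor is encoded by about $(d_y-1)\log_2B$ random keys. Each key varies smoothly with $x$ and is independent across points that are not extremely close. The function $F$ can be seen near $x$ only after all keys near $x$ have been exposed.

A query also gives partial information on the keys it does not expose, and partial information from nearby points can be combined. We account for both effects with a potential that increases by at most $12$ per query in expectation.

### 3.3 The Inner Cost Cannot be Amortized

**Theorem 3.3.** *There is a constant $C$ such that the following holds for $d_y\ge2$, $\epsilon\le1/C$ and $\kappa\ge(d_y/\epsilon)^C$.*

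- *(a) For every $d_x\ge1$, solving $\mathcal P_\kappa$ requires $\Omega(d_y\log\kappa)$ queries.*
- *(b) If $d_x\ge C\epsilon^{-2}\log(1/\epsilon)$, solving $\mathcal P_\kappa$ requires $\Omega(d_y\,\epsilon^{-2}\log\kappa)$ queries.*

*Both bounds hold even if $f$ is known in advance and $y^*$ is $1$-Lipschitz.*

## 4 Positive Results for Low-Dimensional Lower Levels

### 4.1 Achieving the Optimal Rate with Cutting Planes

We use the penalty estimator of Kwon et al. (2023) and Chen, Ma and Zhang (2023), and solve its two inner problems by the center-of-gravity method.

**Algorithm 1.** Set $x=0$, $\sigma=\epsilon/(24\kappa^3)$ and $\zeta=\sigma\epsilon/24$. Repeat:

1. Run the center-of-gravity method on $\{\|y\|\le2\}$ to find points $y'$ and $y''$ within distance $\zeta$ of the minimizers of $\sigma f(x,\cdot)+g(x,\cdot)$ and $g(x,\cdot)$, respectively.
2. Set $\hat\nabla=\nabla_xf(x,y')+\big(\nabla_xg(x,y')-\nabla_xg(x,y'')\big)/\sigma$.
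3. If $\|\hat\nabla\|\le3\epsilon/4$, return $x$. Otherwise replace $x$ by $x-\hat\nabla$.

**Theorem 4.1.** *For $\epsilon\le1/2$ and $\kappa\ge1$, Algorithm 1 solves $\mathcal P_\kappa$ with $O(d_y\,\epsilon^{-2}\log(\kappa/\epsilon))$ queries.*

The analysis is standard. Since $\log(\kappa/\epsilon)=O(\log\kappa)$ in the range of Theorem 3.3(b), the two bounds match.

### 4.2 Two Cases with a Slower Growth

**Theorem 4.2.** *Let $\epsilon\le1/2$.*

- *(a) If $d_y=1$, a deterministic first-order algorithm solves $\mathcal P_\infty$ with $O(d_x\epsilon^{-2}\log(d_x/\epsilon))$ queries.*
- *(b) If $d_y\ge2$ and $\kappa\ge16$, a deterministic second-order algorithm solves $\mathcal P^{\rm gap}_\kappa$ with at most $A\log\log\kappa$ queries, where $A$ depends only on $d_x,d_y,\epsilon$.*

Because $\varphi$ is smooth, it suffices to locate $y^*(x)$ to an accuracy independent of $\kappa$. In one dimension, bisection does this. With one small eigenvalue, high accuracy is needed only across the valley, where Newton's method converges quadratically.

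## 5 Conclusions and Future Works

The intractability of strictly convex lower levels starts at two variables. Its exact price, for large $\kappa$ and $d_x$, is a factor $\Theta(d_y\log\kappa)$ over single-level optimization.

Two questions remain. Theorem 3.3 requires $\kappa\ge\mathrm{poly}(d_y/\epsilon)$, and we have not determined the complexity below that range. For $\mathcal P^{\rm gap}_\kappa$, our bounds match only in their dependence on $\kappa$, and our constant $A$ is exponential in $d_y$.

## References

- Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.
- G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.
- S. Bubeck. Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.*, 2015.
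- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- T. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 1998.
- H. Chen, J. Li, A. M.-C. So. Set smoothness unlocks Clarke hyper-stationarity in bilevel optimization. arXiv:2506.04587, 2025.
- L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853, 2023.
- L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. *COLT*, 2024.
- L. Chen et al. On the condition number dependency in bilevel optimization. arXiv:2511.22331, revised 2026.
- S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- E. Gladin et al. Solving smooth min-min and min-max problems by mixed oracle algorithms. *MOTOR*, 2021.
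- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- K. Ji. Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656, 2025.
- K. Ji, Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. *JMLR*, 2023.
- J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.
- J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. *ICML*, 2024.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- K. Sikorski. *Optimal Solution of Nonlinear Equations*. Oxford University Press, 2001.
- Y. Wu, X. Gong, J. Hao, M. Liu. Bilevel optimization with lower-level uniform convexity: theory and algorithm. arXiv:2603.00027, 2026.

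## Appendix A. Related Works

**Bilevel lower bounds.** The closest result is Theorem 3.2 of Chen, Xu and Zhang (2024). For strongly convex lower levels, Ji and Liang (2023) treat convex hyper-objectives. Ji (2025) and Chen et al. (2026) prove zero-respecting bounds of order $\kappa^{3/2}\epsilon^{-2}$ and $\kappa^{5/2}\epsilon^{-2}$. These bounds leave $d_y$ unrestricted and do not normalize the smoothness of $\varphi$, so they concern a different class.

The stochastic lower bounds of Kwon et al. (2024) and Pan and Yang (2026) hide information with oracle noise, whereas our oracle is exact. Encoding a hard function as a lower-level solution already appears in Kwon et al. (2024).

**Bilevel upper bounds.** Wu et al. (2026) give rates under uniform convexity and additional structure. Chen, Li and So (2025), among others, apply finite differences to the hyper-objective. Gladin et al. (2021) use cutting planes for the low-dimensional block of min-min and min-max problems.

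**A single convex problem.** That accuracy in the argument cannot be guaranteed beyond dimension one is classical. See Nemirovski and Yudin (1983) for convex minimization, and Sikorski (2001) for zeros and fixed points. We do not claim this phenomenon as new.

The bound $\Omega(d\log(1/\epsilon))$ for nonsmooth minimization in value is due to Nemirovski and Yudin. Braun et al. (2017) proved it in distributional form for local oracles. Our nested maxima descend from these constructions. Locality-preserving smoothing is used by Guzmán and Nemirovski (2015), a $\log\log$ lower bound for second-order methods appears in Arjevani et al. (2019), and shifted grids appear in Chan (1998).

What Theorem 3.2 adds is that the cost accumulates over a smoothly parametrized continuum of convex problems.

## Appendix B. Proof of Theorem 3.1

It suffices to take $d_y=2$, since each further variable can be given the term $y_j^2/4$. Write $y=(v,z)$ and let
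$$f(x,y)=\tfrac14\sqrt{1+(x_1-z)^2}.\tag{1}$$
We will have $z^*=s\in\{\pm\frac12\}$. Then Assumption 2.1(b) and (d) hold. Every $\frac1{10}$-stationary point satisfies $|x_1-s|<\frac12$, so no output is correct for both values of $s$.

**The instance.** Let $r_1$ be a small constant and $r_{k+1}=r_k^4$. Draw independent uniform signs $b_1,\dots,b_M$. Put $c_0=0$, $c_k=c_{k-1}+r_k^3b_k$ and $\nu=r_{M+1}^4$, and define
$$g(v,z)=\frac{v^2}4-\frac12\sum_{k=1}^Mr_k^3b_k(v-c_{k-1})\chi\Big(\frac{v-c_{k-1}}{r_k}\Big)+\nu\Big[\frac{z^2}2-s\,\psi(z)\,\chi\Big(\frac{v-c_M}{r_{M+1}}\Big)\Big].$$

The second and third derivatives of the $k$-th summand are $O(r_k)$, and those of the last term are $O(r_{M+1})$. For small $r_1$, Assumption 2.1(c) therefore holds, and
$$g_{vv}\ge0.4,\qquad g_{zz}\ge\nu/2,\qquad g_{vz}^2=O(\nu r_{M+1}^2)\le\nu/20.$$
Hence the two eigenvalues of $\nabla^2g$ are at least $\nu/4$ and $0.4$, respectively.

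Near $v=c_M$ all cutoffs equal $1$, so the minimizer is $(c_M,s)$. Since $\nu=r_1^{4^{M+1}}$, the instance belongs to $\mathcal P^{\rm gap}_\kappa$ for some $M=\Omega(\log\log\kappa)$.

**Counting queries.** At each query, reveal the next unrevealed sign $b_k$. All terms after the $k$-th that involve a sign or $s$ are supported in $\{|v-c_k|\le r_{k+1}\}$. The two possible positions of this strip are disjoint.

Thus, with conditional probability at least $1/2$, the query misses the strip and the revealed signs determine the answer. Otherwise, reveal the next sign and repeat. Each query reveals at most two signs in expectation, so $b_M$ is revealed with probability at most $2Q/M$.

If $b_M$ is not revealed, the runs for $s=\pm\frac12$ with the same signs and random seed coincide. The average success probability is thus at most $1/2+2Q/M$, which forces $Q\ge M/12$. ∎

## Appendix C. Proof of Theorem 3.2

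Write $n=d_y-1$ and $y=(v,z)\in\mathbb R^n\times\mathbb R$. Set
$$M=\lceil\log_2B\rceil,\qquad\eta=2^{-11},\qquad\theta_k=6\cdot2^{-k}\eta^{k+1},\qquad\tau=\frac{\theta_M}{8n^4}.$$
Note that $1/\tau=B^{O(1)}$.

### C.1 Random Keys

Let $\ell=B^{-3}$. By a *cube* we mean one of the open sets
$$\ell\Big(w+\tfrac j{d_x+1}\mathbf 1+(0,1)^{d_x}\Big),\qquad w\in\mathbb Z^{d_x},\quad j=0,\dots,d_x.$$
Its *core* consists of its points at distance at least $\ell/(2d_x+2)$ from its boundary. Every $x$ lies in at most $d_x+1$ cubes. It lies in at least one core, because each coordinate of $x$ rules out at most one $j$.

For each cube $D$, take a $C^\infty$ bump $\beta_D$ that is compactly supported in $D$ and equals $1$ on the core. A product of one-dimensional bumps has derivatives of orders up to three bounded by $B^{O(1)}$.

Let $\xi=(\xi_{i,k,D})$, with $i\le n$ and $k\le M$, consist of independent uniform variables on $[0,1]$. Define the *keys*
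$$b_{i,k}(x)=\cos\Big(2\pi\sum_D\beta_D(x)\,\xi_{i,k,D}\Big).$$
For every $\xi$, their derivatives of orders up to three are $B^{O(1)}$. Near $x$, they depend only on the variables of cubes containing $x$.

For fixed $x$, some $\beta_D(x)$ equals $1$, so the sum is uniform modulo $1$. Hence $b_{i,k}(x)$ has the arcsine law, and
$$\Pr[b_{i,k}(x)\in I]\le\sqrt{|I|}\qquad\text{for every interval }I.\tag{2}$$

### C.2 The Instance and Part 1

Define *centers*, *pieces* and *scores* by
$$c_{i,k}(x)=\sum_{l\le k}\eta^lb_{i,l}(x),\qquad p_{i,k}(x,v)=2^{-k}\big(|v_i-c_{i,k}(x)|-2\eta^{k+1}\big),\qquad X_{i,k}=\max\{p_{i,k},\theta_k\}.$$
For $l>k$ we have $|c_{i,l}-c_{i,k}|\le2\eta^{k+1}$. This has two consequences. First, all pieces are nonpositive at $v=(c_{i,M})_{i\le n}$. Second,
$$p_{i,l}\le2^{-k-1}\big(|v_i-c_{i,k}|+2\eta^{k+1}\big)=\tfrac12p_{i,k}+\tfrac13\theta_k,$$
and therefore
$$p_{i,l}\le X_{i,l}\le\tfrac56X_{i,k}\qquad(l>k).\tag{3}$$

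We smooth the maximum of the pieces. Let $\omega_{i,k,\pm}$ be independent variables with a fixed $C^\infty$ density supported in $[-1,1]$, and put
$$S(x,v)=\mathbb E_\omega\max_{i,k,\pm}\Big\{2^{-k}\big(\pm(v_i-c_{i,k}(x))-2\eta^{k+1}\big)+\tau\omega_{i,k,\pm}\Big\}.$$
Then $S$ is $C^\infty$, convex in $v$, and within $\tau$ of $\max p_{i,k}$. It also has the following locality property.

**(L)** Pieces that are more than $2\tau$ below the largest piece at $(x,v)$ can be omitted without changing $S$ near $(x,v)$.

Let $W(x,v,z)=\chi(S(x,v)/\theta_M)\,F(x)\,\psi(z)$. The function $S$ is a mollification at scale $\tau$ of a Lipschitz function of $2nM$ arguments, and these arguments have derivatives of orders one to three bounded by $B^{O(1)}$. So there is $P=B^{O(1)}$, with $P\ge1$, that bounds the derivatives of $S$ and $W$ of orders one to three, uniformly in $F$ and $\xi$. Set $\nu=\tau/(10P^2)$ and
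$$\bar g(x,v,z)=S(x,v)+\frac\tau2\|v\|^2+\nu\Big(\frac{z^2}2-W(x,v,z)\Big).$$

**Strong convexity.** Since $|W_{zz}|\le1/2$, the second derivative of $\bar g$ in a direction $(\dot v,\dot z)$ is at least
$$\tau\|\dot v\|^2+\nu\big(\tfrac12\dot z^2-2P\|\dot v\||\dot z|-P\|\dot v\|^2\big)\ge(\tau-5\nu P^2)\|\dot v\|^2+\tfrac\nu4\dot z^2.$$
Thus $\bar g$ is $(\nu/4)$-strongly convex in $y$.

**The minimizer.** Let $\bar a(x)$ minimize $S(x,v)+\frac\tau2\|v\|^2$ over $v$. Comparison with $v=(c_{i,M})_i$ gives
$$S(x,\bar a)\le\tau+\tau n/2<\theta_M/2.$$
Also, $S\ge p_{1,M}-\tau\ge-\theta_M/3-\tau>-\theta_M/2$ everywhere. Hence $W(x,v,z)=F(x)z$ for $(v,z)$ near $(\bar a(x),F(x))$. This point is therefore critical for $\bar g(x,\cdot)$, and so it is the minimizer. The optimality condition $\nabla_vS+\tau\bar a=0$ shows that $\|\bar a\|\le P/\tau$ and that $\bar a$ is $(P/\tau)$-Lipschitz.

**Normalization.** With $\Lambda=BP/\tau$, define
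$$g_{F,\xi}(x,v,z)=\frac{\bar g(x,\Lambda v,z)}{4P\Lambda^3}.$$
The second and third derivatives of $\bar g$ are bounded by $4P$, so those of $g_{F,\xi}$ are bounded by $1$. The strong convexity constant is at least $\nu/(16P\Lambda^3)=B^{-O(1)}$, and $a_\xi=\bar a/\Lambda$. This proves Part 1.

### C.3 The Simulator and Part 2

The normalization is known, so we regard the queries as made to $\bar g$.

If $S(x,v)>\theta_M$, then $W$ vanishes near the query, and the simulator answers without using $F$. Otherwise it calls the ball oracle at $x$, unless $x$ lies in a ball returned earlier. The simulation is exact, and any two calls are at least $1/B$ apart.

To count the calls, fix $F$ and the algorithm's random seed, so that only $\xi$ is random.

**Clusters and blocks.** Link two queries if their $x$-components lie in a common cube. The connected components among the queries made so far are the *clusters*. In $x$, a cluster has diameter at most $Q\ell\sqrt{d_x}<1/B$. So different calls always belong to different clusters.

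For a cluster and a pair $(i,k)$, the corresponding *block* is the vector of all $\xi_{i,k,D}$ for which $D$ meets the cluster. We call $k$ its *level*. Different blocks involve disjoint sets of variables.

**The record.** For the analysis, we maintain a record of information about $\xi$. A block is either *exposed*, meaning that its value is recorded, or *hidden*. For a hidden block, the record contains a set in which the block lies, and $m$ denotes the prior probability of that set. Between the operations below, the following invariants hold.

- **(I1)** Given the record, the hidden blocks and the variables outside all blocks are independent. Each hidden block has its prior law conditioned on its set, and the outside variables have their prior law.
- **(I2)** For each cluster and each $i$, the exposed levels form an initial segment of $\{1,\dots,M\}$. The first hidden block, called the *frontier*, has $m>1/2$. All later blocks have $m=1$.

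An exposed block has *weight* $1$, and a hidden block has weight $\min\{1,2(1-m)\}$. Let $\Phi$ be the total weight, which is initially $0$. A *clean-up* exposes every hidden block with $m\le1/2$, and leaves $\Phi$ unchanged.

A new query $(x,v,z)$ is processed in two stages.

*Stage 1: merging.* The query forms a cluster together with all clusters linked to it. Each new block is a concatenation of old blocks and fresh variables. If one of those old blocks is exposed, expose the whole new block. Otherwise, record the product of their sets. Then clean up.

The invariants are preserved. The total weight does not increase, because $1-\prod_jm_j\le\sum_j(1-m_j)$.

*Stage 2: rounds.* While the current cluster has a hidden block, perform the following round.

1. Let $X_i$ denote the score at $(x,v)$ of the frontier of coordinate $i$, for each $i$ that has a frontier. Say that a larger score *beats* a smaller one, with ties resolved by index. Let $i^*$ be the winner, and put $X^*=X_{i^*}$.
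2. Record $i^*$ and expose its frontier. Intersect the set of every other frontier with the event that it loses to $i^*$. Clean up.
3. Stop if some exposed block of the cluster has a piece with $p_{i,k}(x,v)>X^*+2\tau$.

Given the record, each $X_i$ is a function of its own frontier block. Once the winner's block is fixed, the event that it wins is a product of conditions on the other blocks. So a round preserves (I1) and (I2). The test in step 3 is determined by the record.

**Lemma C.1.** *After Stage 2, the record determines the answer to the query. If the simulator makes a call at this query, all blocks of the cluster are exposed.*

*Proof.* If all blocks of the cluster are exposed, the record determines $S$ near the query. Since $F$ is fixed, it determines the answer.

Otherwise, Stage 2 stopped at step 3. By (3), all hidden pieces are at most $X^*$, so (L) shows that the exposed blocks determine all derivatives of $S$ at $(x,v)$. Moreover, $S(x,v)>X^*+\tau>\theta_M$. Thus $W$ vanishes nearby and no call is made. ∎

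By induction, each query is a function of the record preceding it. Choosing a query therefore introduces no further conditioning on $\xi$.

**Lemma C.2.** *Given the record at the start of a round, the expected increase of $\Phi$ in that round is at most $3$.*

*Proof.* The winner contributes at most $1$. For $i\ne i^*$, let $q_i$ be the fraction of the probability of its set that is removed. Its weight increases by at most $2q_i$.

Let $X_i'$ be a conditionally independent copy of $X_i$. Then $q_i$ is the probability that $X_i'$ beats the observed winner, in which case it beats every $X_j$ with $j\ne i$. By independence,
$$\mathbb E\big[q_i\mathbf 1_{i\ne i^*}\big]\le\Pr[X_i'\text{ beats all }X_j,\ j\ne i]=\Pr[i^*=i].$$
These probabilities sum to $1$, so the expected increase is at most $1+2$. ∎

**Lemma C.3.** *Given the record at the start of a round, Stage 2 ends after this round or the next with probability at least $1/2$.*

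*Proof.* Let $p_i$ be the piece of the frontier of coordinate $i$. By (I1), (I2) and (2), a frontier key lies in an interval $I$ with conditional probability at most $2\sqrt{|I|}$. We exclude two events.

First, choose a frontier $i_0$ of smallest level $k_0$. The event $p_{i_0}\le2\theta_{k_0}$ confines its key to an interval of length $28\eta$. Its probability is at most $2\sqrt{28\eta}<1/4$.

Second, consider two frontiers $i\ne j$. Given $p_j$, the event $|p_i-p_j|\le2\tau$ confines the key of $i$ to two intervals, each of length at most $4\tau(2/\eta)^M=3\eta/n^4$. A union bound over at most $n^2/2$ pairs gives probability at most $2\sqrt{3\eta}<1/4$.

Suppose that neither event occurs. Then $X^*>2\theta_{k_0}\ge16\tau$, and every frontier level $k$ has $\theta_k\le\theta_{k_0}<X^*-2\tau$. Hence $p_{i^*}=X^*$, and all other frontier scores are below $X^*-2\tau$. By (3), all deeper scores are at most $\frac56X^*<X^*-2\tau$.

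If there is a next round, its winning score is thus more than $2\tau$ below the exposed piece $p_{i^*}$, and step 3 stops. ∎

By Lemma C.3, a query has at most $4$ rounds in expectation. Whether a round takes place is determined by the preceding record, so Lemma C.2 gives $\mathbb E\Phi\le12Q$ at the end of the run.

A fully exposed cluster has weight $nM$ and remains fully exposed under merging. By Lemma C.1, each call lies in such a cluster, and different calls lie in different clusters. The number of calls is therefore at most $\Phi/(nM)$, which proves Part 2. ∎

## Appendix D. Proof of Theorem 3.3

We use the following properties of the hard function of Carmon et al. (2020). They come from its definition, their Lemmas 3 and 6, and the proof of their Lemma 5.

**Lemma D.1** (Carmon et al., 2020). *There are a constant $C_0\ge1$ and $C^\infty$ functions $N_T:\mathbb R^T\to\mathbb R$ with the following properties. Let $U=(u_1,\dots,u_T)\in\mathbb R^{d\times T}$ have orthonormal columns. Put $R=230\sqrt T$, $\rho(x)=x/\sqrt{1+\|x\|^2/R^2}$ and $N_U(x)=N_T(U^\top\rho(x))$.*

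1. *$|N_U|\le C_0T$, $\|\nabla N_U\|\le C_0\sqrt T$, and $\|\nabla^2N_U\|,\|\nabla^3N_U\|\le C_0$.*
2. *If $|w_j|<1/2$ for all $j\ge t$, then $N_T(w)=N_T(w_1,\dots,w_t,0,\dots,0)$.*
3. *If $|\langle u_T,\rho(x)\rangle|<1/2$, then $\|\nabla N_U(x)+x/5\|>1/2$.*

Let $B=\lfloor\kappa^{1/C_1}\rfloor$ and $n=d_y-1$.

**Part (a).** Apply Theorem 3.2 with one upper-level variable, ignoring the others. Take $F\equiv\pm\frac12$ and the function $f$ in (1). These instances lie in $\mathcal P_\kappa$ and have a $1$-Lipschitz $y^*$.

Suppose $Q\le n\log_2B/120$. For large $C$ this implies $Q\le B$, so the simulator makes a call with probability at most $1/10$. If it makes none, the runs for the two signs coincide. The average success probability is at most $1/2+1/10<2/3$.

**Part (b).** Set $\lambda=4C_0\epsilon$, $T=\lfloor\lambda^{-2}\rfloor$ and $d=\lceil C_2T\log(2T)\rceil$, where $C_2$ is a large constant. We use only $d$ of the upper-level variables. Define
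$$F_U(x)=\frac{\lambda^2}{2C_0}N_U(x/\lambda),\qquad f(x,v,z)=z+\frac{\|x\|^2}{20C_0}.$$
Suppose $Q\le nT\log_2B/120$. For large $C$ we have $T\ge2$, $d\le d_x$, and $\max\{d,d_y,4/\lambda,Q\}\le B$.

By Lemma D.1(1), $F_U\in\mathcal F_B$, and $|F_U|$, $\|\nabla F_U\|$ and $\|\nabla^2F_U\|$ are all at most $1/2$. Hence $(f,g_{F_U,\xi})\in\mathcal P_\kappa$, the map $y^*$ is $1$-Lipschitz, and
$$\varphi(x)=F_U(x)+\frac{\|x\|^2}{20C_0}.$$
By Lemma D.1(3), a point $x$ is not $\epsilon$-stationary if $|\langle u_T,\rho(x/\lambda)\rangle|<1/2$.

Draw $U$ uniformly, independently of $\xi$. We claim that a procedure making at most $T-1$ ball oracle calls finds an $\epsilon$-stationary point with probability at most $1/10$.

Pad its calls to $x_1,\dots,x_{T-1}$, and let $x_T$ be its output. Consider a modified run in which call $t$ is answered with $u_{t+1},\dots,u_T$ replaced by zero. In that run, $x_t$ depends only on $u_1,\dots,u_{t-1}$ and independent randomness. Given these, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Since $\|\rho\|\le R$, concentration on the sphere gives
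$$\Pr\Big[\exists\,j\ge t:\ |\langle u_j,\rho(x_t/\lambda)\rangle|\ge\tfrac14\Big]\le2T^2\exp\Big(-\frac{d-T}{32R^2}\Big)\le\frac1{10},$$
where the union is over all pairs $t\le j\le T$.

Suppose this event does not occur. The map $\rho$ is $1$-Lipschitz and $1/B\le\lambda/4$, so these inner products stay below $1/2$ in absolute value throughout each returned ball. By Lemma D.1(2), the modified answers are the true ones. The two runs thus coincide, and $x_T$ is not $\epsilon$-stationary. This proves the claim.

By Theorem 3.2, the simulator makes at most $T/10$ calls in expectation. It therefore makes $T$ or more calls with probability at most $1/10$. Applying the claim to the simulator truncated at $T-1$ calls, the average success probability of the algorithm is at most $1/5$.

Hence any algorithm solving $\mathcal P_\kappa$ has
$$Q>nT\log_2B/120=\Omega(d_y\,\epsilon^{-2}\log\kappa).\qquad∎$$

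## Appendix E. Proofs of Theorems 4.1 and 4.2

All three algorithms use step 3 of Algorithm 1, with an estimate satisfying $\|\hat\nabla-\nabla\varphi(x)\|\le\epsilon/4$. A returned point is then $\epsilon$-stationary. At any other iterate $\|\nabla\varphi(x)\|>\epsilon/2$, and smoothness gives
$$\varphi(x-\hat\nabla)\le\varphi(x)-\tfrac12\|\nabla\varphi(x)\|^2+\tfrac12\|\hat\nabla-\nabla\varphi(x)\|^2\le\varphi(x)-\tfrac3{32}\epsilon^2.$$
So there are $O(\epsilon^{-2})$ iterations. It remains to bound the cost of one estimate.

### E.1 Proof of Theorem 4.1

Fix $x$ and omit it from the notation. The function $\sigma f+g$ is $2$-smooth and $1/(2\kappa)$-strongly convex in $y$. Its minimizer $y_\sigma$ satisfies $\nabla_yg(y_\sigma)=-\sigma\nabla_yf(y_\sigma)$. Hence $w=(y_\sigma-y^*)/\sigma$ has norm at most $\kappa$.

Taylor expansion at $y^*$ gives
$$\|\nabla_{yy}^2g(y^*)w+\nabla_yf(y^*)\|\le\tfrac32\sigma\kappa^2,\qquad\Big\|\frac{\nabla_xg(y_\sigma)-\nabla_xg(y^*)}\sigma-\nabla^2_{xy}g(y^*)w\Big\|\le\tfrac12\sigma\kappa^2.$$
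Compare with $\nabla\varphi=\nabla_xf-\nabla_{xy}^2g\,(\nabla^2_{yy}g)^{-1}\nabla_yf$, evaluated at $y^*$. With exact inner solutions, the estimator has error at most $3\sigma\kappa^3$. Inexact solutions add at most $3\zeta/\sigma$. The total is at most $\epsilon/4$.

Both inner minimizers lie in $\{\|y\|\le2\}$, and both inner objectives vary by at most $16$ on this ball. After $k$ steps, the center-of-gravity method has optimality gap at most $16(1-1/e)^{k/d_y}$ (Bubeck, 2015, Theorem 2.1). A gap of $\zeta^2/(4\kappa)$ guarantees distance at most $\zeta$, so $k=O(d_y\log(\kappa/\epsilon))$ suffices. ∎

### E.2 Proof of Theorem 4.2

Let $t=\epsilon/(4\sqrt{d_x})$. Locating $y^*(x)$ within $t^2/4$ gives $\varphi(x)$ within $t^2/4$. Forward differences with step $t$ then have error at most $t$ in each coordinate, and at most $\epsilon/4$ in norm. So each iteration needs $d_x+1$ such locations.

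**Part (a).** Bisection on the sign of $\partial_yg(x,\cdot)$ over $[-1,1]$ takes $O(\log(1/t))$ queries.

**Part (b).** Write $h=g(x,\cdot)$ and $h^*=\min h$, and put $\delta=\min\{t^2/48,10^{-3}\}$. Take a finite $\delta$-net of the unit ball. For each net point $w$, let $e$ be a unit eigenvector for the smallest eigenvalue of $\nabla^2h(w)$. Run $k$ Newton steps for the restriction of $h$ to each of the two hyperplanes $w\pm2\delta e+e^\perp$, starting at $w\pm2\delta e$.

Among all end points, output the point $\hat y$ with the smallest value of $h$. We show that $\|\hat y-y^*\|\le12\delta$ for some $k=O(\log\log(\kappa/\delta))$.

Fix a net point with $\|w-y^*\|\le\delta$. Within distance $1/8$ of $w$, the Hessian restricted to $e^\perp$ is at least $\frac18I$. Let $a_j$ be the norm of the restricted gradient after $j$ steps. Then $a_0\le3\delta$, each step has length at most $8a_j$, and $a_{j+1}\le32a_j^2$. By induction, the iterates stay within $50\delta$ of $w$, and $a_j\le2^{-2^j}$.

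Let $m_\pm$ be the minima of $h$ on the two hyperplanes. Their distances from $y^*$ lie in $[\delta,3\delta]$, so
$$\frac{\delta^2}{2\kappa}\le m_\pm-h^*\le\frac92\delta^2.$$
The two end points have values at most $m_\pm+\kappa a_k^2/2$. Choose $k$ so that $2^{-2^k}<\delta/\kappa$. Then, for both signs,
$$h(\hat y)-h^*<2(m_\pm-h^*)\le9\delta^2.\tag{4}$$

If $|\langle e,\hat y-w\rangle|\ge5\delta$, the first half of the segment from $y^*$ to $\hat y$ meets one of the hyperplanes. Convexity then gives $m_\pm-h^*\le\frac12(h(\hat y)-h^*)$ for that hyperplane, contradicting (4). Hence $|\langle e,\hat y-y^*\rangle|\le6\delta$.

Suppose that $\|\hat y-y^*\|>12\delta$, and shorten $\hat y-y^*$ to a vector $u$ of norm $12\delta$. Then $|\langle e,u\rangle|\le6\delta$, so $u^\top\nabla^2h(w)u\ge27\delta^2$. On the segment from $y^*$ to $y^*+u$, the Hessian differs from $\nabla^2h(w)$ by at most $13\delta$. Therefore
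$$h(\hat y)-h^*\ge h(y^*+u)-h^*\ge\tfrac12(27-13\cdot144\,\delta)\,\delta^2>9\delta^2,$$
which again contradicts (4). So $\|\hat y-y^*\|\le12\delta\le t^2/4$.

Neither $\delta$ nor the size of the net depends on $\kappa$, which gives the stated bound. ∎
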